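# Weighted Conformal Risk Control Without a Worst-Case Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted conformal risk control (W-CRC) obtains its guarantee by charging the unseen test point the largest possible loss. In localization, this is the diameter of the deployment area, however accurate the predictor may be. We ask whether this charge is necessary, and show that it is not. We introduce a calibration rule whose correction is read off the calibration points near the threshold. With $n$ calibration points, it meets the target risk $\alpha$ whenever the weighted loss is at most $(n+1)\alpha$. For unbounded losses, it exceeds the target by at most the mean overshoot above this value. Under regularity conditions, we bound its inefficiency without reference to the maximum loss or the maximum likelihood ratio. Given only a bound on the $p$-th moment of the weighted loss, with $1<p\le2$, the rule is reliable in finite samples and has excess set size $O(n^{-(p-1)})$. A converse shows that this rate is optimal, and that W-CRC with a clipped loss cannot improve on $n^{-(p-1)/p}$. A second moment thus suffices for the rate $1/n$.

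## I. Introduction

A prediction set is often judged by how far it misses the target, and not only by whether it misses. Large misses may be rare, but a guarantee on the average loss must account for them. Covariate shift adds to the difficulty, since each calibration loss is multiplied by a likelihood ratio that may itself be large.

Consider the localization task studied by Zecchin et al. [1]. A model estimates the position of a transmitter, and W-CRC [2], [3] draws a disc around the estimate so that the average distance from the disc to the true position is at most $\alpha$. To this end, it adds a fictitious calibration point with the maximum loss $\bar L$, here the diameter of the area. Accordingly, the inefficiency bound in [1] lowers the usable risk by $\bar W(\bar L-\alpha)/n$, where $\bar W$ is the maximum likelihood ratio. Enlarging the map therefore enlarges every disc, even if the localization errors stay the same. For an unbounded loss, W-CRC returns the whole label space. The goal of this work is to determine how much of this cost is unavoidable.

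The conservativeness of order $\bar L/n$ is known to be tight for conformal risk control itself [2]. It has been reduced by using a known threshold-dependent envelope of the loss [4] and, in the work closest to ours, by redistributing the unused risk over all hypothetical test points [5]. Both approaches start from a known bound on the loss. The stability framework of [6] allows unbounded losses, but its guarantee involves a stability parameter that must be bounded or estimated separately. For unbounded losses with a known coefficient of variation, [7] gives high-probability control with a margin of order $n^{-1/2}$. Some restriction on the tails is necessary [7], [8]. Recent studies of large weights and of calibration error under covariate shift concern the miscoverage loss [9]–[11].

After setting up the problem (Section II), we present a rule that uses no bound on the loss, together with its risk guarantee, an inefficiency bound, and a matching converse (Section III). A localization example is solved in closed form (Section IV). Proofs are given in the Appendix.

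## II. Problem Definition

### A. Setting

The calibration set consists of $n$ i.i.d. pairs from $P_XP_{Y|X}$, and the test pair follows $P'_XP_{Y|X}$. The likelihood ratio $w=\mathrm dP'_X/\mathrm dP_X$ is known. We write $W=w(X)$ and $N=n+1$. For a single data point, $\mathbb E$ and $\mathbb E'$ denote expectation under the training and test distributions, respectively.

A set predictor is *$\alpha$-reliable* if its test loss, averaged over calibration data, test data and any randomization, is at most $\alpha>0$. Its *inefficiency* $\Lambda$ is the corresponding average of the set size, where size $|\cdot|$ is a finite measure on the label space $\mathcal Y$.

### B. Training

We condition on a separate training set, which yields a distribution $Q$ over model parameters. As in [1], each data point receives an independent draw $\theta\sim Q$. Given a non-conformity score $R$, let
$$\Gamma_\theta(x,\lambda)=\{y:R(f_\theta(x),y)\le\lambda\},\qquad\lambda\in[0,\infty],$$
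and let $L(\lambda)$ be the loss of $\Gamma_\theta(X,\lambda)$ at the label $Y$.

**Assumption 1 (Non-increasing loss).** The curve $L(\cdot)$ is finite, non-negative, non-increasing and right-continuous, with $L(\infty)=0$.

No uniform bound is assumed. The test risk and the average size at a fixed threshold are
$$r(\lambda)=\mathbb E'[L(\lambda)]=\mathbb E[WL(\lambda)],\qquad S(\lambda)=\mathbb E'|\Gamma_\theta(X,\lambda)|.$$
Our benchmark is the oracle size $\Lambda^*=S(\lambda^*)$, where $\lambda^*=\inf\{\lambda:r(\lambda)\le\alpha\}$.

In localization, the score is the error $R=\|f_\theta(X)-Y\|_2$, and the point-to-set loss is
$$L(\lambda)=(R-\lambda)_+.\tag{1}$$

### C. Weighted Conformal Risk Control

If $L\le\bar L$, W-CRC selects the smallest $\lambda$ such that
$$\sum_{i=1}^nW_iL_i(\lambda)+W\bar L\le\alpha\Big(\sum_{i=1}^nW_i+W\Big),\tag{2}$$
where $W$ is the likelihood ratio of the test input. Here and below, $\inf\emptyset=\infty$. The resulting predictor is $\alpha$-reliable [2]. We seek to remove the term $W\bar L$.

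## III. Reliability and Inefficiency Without a Loss Bound

### A. Bound-Free Calibration

Following [2, Sec. 4.1], we treat $WL(\lambda)$ as a loss under the training distribution. We call $M=WL(0)$ the *mass* of a data point. Given a level $\alpha_0>0$, set the budget $T=N\alpha_0$. *Bound-free conformal risk control* (BF-CRC) has three steps.

1. **Replace each loss curve by a random step.** Draw independent $U_i$ uniformly on $(0,1)$, and let $V_i=\inf\{\lambda:L_i(\lambda)\le U_iL_i(0)\}$. Averaging $M_i\mathbb 1\{V_i>\lambda\}$ over $U_i$ gives $W_iL_i(\lambda)$, so that
$$r(\lambda)=\mathbb E[M\mathbb 1\{V>\lambda\}].\tag{3}$$

2. **Find the critical points.** Order the points by decreasing $V_i$, breaking ties by $U_i$. Let $a_k$ be the total mass of the points preceding $k$. Call $k$ *critical* if
$$T-2M_k<a_k\le T.\tag{4}$$
Let $\Pi$ be twice the largest mass of a critical point, or zero if there is none.

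3. **Select the threshold.** With $A(\lambda)=\sum_{i=1}^nM_i\mathbb 1\{V_i>\lambda\}$, set
$$\hat\lambda=\inf\{\lambda:A(\lambda)+\Pi\le T\}.\tag{5}$$

The rule requires one sort, and the same threshold serves all test inputs. By (4), a large mass enters the correction only if it lies near the place where the budget runs out.

**Theorem 1 (Reliability).** Under Assumption 1, for every distribution and every $n$,
$$\mathbb E[r(\hat\lambda)]\le\alpha_0+\mathbb E[(M-T)_+].\tag{6}$$
In particular, with $\alpha_0=\alpha$:

1. BF-CRC is $\alpha$-reliable if $WL(0)\le(n+1)\alpha$ almost surely.
2. If $L\le\bar L$ and $w$ is arbitrary, BF-CRC is $\alpha$-reliable once it is modified to return $\mathcal Y$ at the inputs with $w(x)\bar L>(n+1)\alpha$.

The proof is in Appendix A. It rests on letting each of $n+1$ points play the test point in turn. A heavy point goes unnoticed when it is held out, but it is visible in the other $n$ cases, and these can make room for it.

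### B. Regularity of the Risk and Size Curves

The next two assumptions are needed only to bound the inefficiency.

**Assumption 2 (Regular risk).** The function $r$ is continuous on $[0,\infty]$, and $2\alpha\le r(0)<\infty$. There are $\lambda_+$ with $r(\lambda_+)=\alpha/4$ and $\rho>0$ such that, for $0\le\lambda\le\lambda'\le\lambda_+$,
$$\mathbb E[L(\lambda)-L(\lambda')\mid W,L(0)]\le\rho\,\big(r(\lambda)-r(\lambda')\big).$$

This prevents the heavy points from concentrating their decrease at one threshold. For the loss (1), it holds under any covariate shift as soon as $2\alpha\le\mathbb E'[R]<\infty$. Indeed, the left side is at most $\lambda'-\lambda$, while $r(\lambda)-r(\lambda')\ge(\lambda'-\lambda)P'(R>\lambda_+)$. One can therefore take $\rho=1/P'(R>\lambda_+)$.

**Assumption 3 (Smooth trade-off).** Let $g(\lambda)=1-r(\lambda)/\alpha$. There are $K_1,K_2\ge0$ such that, for $\lambda\le\lambda_+$,
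$$S(\lambda)\le\Lambda^*+K_1g(\lambda)+K_2\min\{g(\lambda)^2,1\}.$$

Given Assumption 2, such constants exist if $r$ and $S$ are twice continuously differentiable near $\lambda^*$ and $r'(\lambda^*)<0$. This follows from a Taylor expansion near $\lambda^*$ and from boundedness elsewhere.

### C. Main Result

The role of $\bar L$ and $\bar W$ is taken by the truncated second moment
$$\varepsilon=\frac1\alpha\,\mathbb E\Big[D\min\Big\{\frac{D}{n\alpha},1\Big\}\Big],\qquad D=W\max\{L(0),\alpha\}.\tag{7}$$
The following bound is proved in Appendix B.

**Theorem 2 (Inefficiency).** Under Assumptions 1–3, BF-CRC with $\alpha_0\in[\alpha/2,\alpha]$ satisfies
$$\Lambda\le\Lambda^*+C\big((1+\rho)K_1+K_2\big)\Big(\varepsilon+1-\frac{\alpha_0}{\alpha}\Big)+|\mathcal Y|\,\eta,\tag{8}$$
where $C$ is a universal constant and, for every $b\in(0,T/8]$,
$$\eta\le\min\big\{320\,\varepsilon,\ n\Pr[M>b]+e^{-T/(20b)}\big\}.$$

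For $1<p\le2$, let $\mathcal P_{p,\sigma}$ be the class of distributions with $\mathbb E[D^p]\le\sigma^p$, and define
$$\varepsilon_p=(\sigma/\alpha)^p\,n^{-(p-1)}.$$

**Corollary 1.** Let Assumption 1 hold, let $\varepsilon_p\le1/4$, and set $\alpha_0=\alpha(1-2\varepsilon_p)$. Then BF-CRC is $\alpha$-reliable on all of $\mathcal P_{p,\sigma}$. On each member that satisfies Assumptions 2 and 3,
$$\Lambda\le\Lambda^*+C'\big((1+\rho)K_1+K_2+|\mathcal Y|\big)\,\varepsilon_p,$$
where $C'$ is a universal constant.

*Proof.* Since $T\ge n\alpha/2$, we have $\mathbb E(M-T)_+\le\sigma^p/T^{p-1}\le2\alpha\varepsilon_p$. Since $\min\{t,1\}\le t^{p-1}$, we have $\varepsilon\le\varepsilon_p$. Now apply Theorems 1 and 2. ∎

For the converse, consider the loss (1) with $\mathcal Y=\mathbb R^2$ and $f_\theta\equiv0$. Size is the area inside a fixed disc of radius at least $2\alpha$ about the origin. Let $P_0$ be a distribution with $\|Y\|_2=2\alpha$ almost surely. It satisfies Assumptions 2 and 3 with $\rho=1$, $\Lambda^*=\pi\alpha^2$, $K_1=2\Lambda^*$ and $K_2=\Lambda^*$. The next result is proved in Appendix C.

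**Theorem 3 (Converse).** Fix any input marginals with $w\le\bar W\le n$. Suppose that $\sigma^p\ge2(2\alpha)^p\,\mathbb E[W^p]$ and $\varepsilon_p\le1$.

1. Consider any rule for choosing the threshold, possibly randomized and dependent on the test input. If it is $\alpha$-reliable on $\mathcal P_{p,\sigma}$, then under $P_0$
$$\Lambda\ge\Lambda^*(1+\varepsilon_p/256).$$
2. Let $w\equiv1$, and apply W-CRC to the clipped loss $\min\{L,\bar L\}$, with any $\bar L$ and any level $\alpha_0\le\alpha$ fixed in advance. If the result is $\alpha$-reliable on $\mathcal P_{p,\sigma}$ for the original loss, then under $P_0$
$$\Lambda\ge\Lambda^*(1+\varepsilon_p^{1/p}/64).$$

### D. Discussion

These results lead to the following observations.

- **The worst-case loss only sets a minimum sample size.** Once $n+1\ge\bar W\bar L/\alpha$, BF-CRC is reliable at the nominal level, and its output does not depend on $\bar L$. The leading term of (8) is governed by $\varepsilon\le\mathbb E[D^2]/(n\alpha^2)$. If the masses happen to be bounded, $\eta$ is exponentially small in $n$.

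- **The optimal excess size under a $p$-th moment bound has order $n^{-(p-1)}$.** For $p=2$, BF-CRC attains $1/n$, whereas clipping cannot improve on $1/\sqrt n$.

- **For large $n$, the moment need not be known.** Take $T=n\alpha$. By (6), the risk is at most $\alpha-\alpha/N+\mathbb E[M^2\mathbb 1\{M>n\alpha\}]/(n\alpha)$. For each distribution with $\mathbb E[M^2]<\infty$, this is below $\alpha$ for all sufficiently large $n$.

- **BF-CRC does not dominate W-CRC.** Unlike the method of [5], it can return a larger set. It is also randomized, and it needs the normalizing constant of $w$. It is intended for losses whose worst case is far above their typical value, which excludes the miscoverage loss.

## IV. Example

We evaluate the rules exactly when there is no shift, every localization error equals $2\alpha$, and the only prior knowledge is $L\le\bar L=50\alpha$. Size is area, so that $\Lambda^*=\pi\alpha^2$.

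Let $N\ge50$ be even. By (2), W-CRC selects the radius $\alpha(1+49/n)$. The envelope rule of [4] replaces $\bar L$ by $\bar L-\lambda$ and selects $\alpha(1+48/N)$.

For BF-CRC with $\alpha_0=\alpha$, all masses equal $2\alpha$, the $V_i$ are uniform on $(0,2\alpha)$, and $\Pi=4\alpha$. Hence $\hat\lambda/(2\alpha)\sim\mathrm{Beta}(N/2+1,N/2-1)$, and
$$\frac{\Lambda}{\Lambda^*}=\frac{(N+2)(N+4)}{N(N+1)}.$$

The resulting ratios $\Lambda/\Lambda^*$ are as follows.

| $n$ | W-CRC | Envelope rule | BF-CRC |
|---|---|---|---|
| 99 | 2.23 | 2.19 | 1.05 |
| 199 | 1.55 | 1.54 | 1.03 |
| 499 | 1.21 | 1.20 | 1.01 |

Since $50\alpha\le T$, all three rules carry the same guarantee: they are $\alpha$-reliable for every error distribution on $[0,50\alpha]$.

## V. Conclusion

We have shown that the worst-case charge in W-CRC can be replaced by a correction computed from the calibration points near the threshold. The resulting rule extends finite-sample control of the expected risk to unbounded weighted losses, with the optimal order of excess set size under moment constraints. The best constants, and the need for Assumption 2, remain to be determined.

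## Appendix

### A. Proof of Theorem 1

We use the standard leave-one-out reduction (see [5], [6]). Add an $N$-th independent point from the training distribution. Let $\lambda_i$ and $\Pi_i$ be the threshold and correction computed without point $i$, and let
$$\mathcal A=\{i:V_i>\lambda_i\}.$$
From now on, $a_k$ denotes the mass preceding $k$ among all $N$ points. By (3) and exchangeability,
$$N\,\mathbb E[r(\hat\lambda)]=\mathbb E\sum_{i\in\mathcal A}M_i.\tag{9}$$

**Lemma 1.** If $\mathcal A$ has at least two elements, then $\sum_{i\in\mathcal A}M_i\le T$.

*Proof.* If $i\in\mathcal A$, then $\lambda_i$ is finite and, by right-continuity, satisfies the constraint in (5). Every predecessor $k$ of $i$ has $V_k\ge V_i>\lambda_i$. Hence
$$a_i+\Pi_i\le T\qquad\text{for all }i\in\mathcal A.\tag{10}$$

Let $j$ and $l$ be the last two elements of $\mathcal A$, with $j$ preceding $l$. The mass of $\mathcal A$ is at most $a_j+M_j+M_l$. Suppose that this exceeds $T$. Let $k$ be the heavier of $j$ and $l$, and let $i$ be the other. Then $a_j+2M_k>T$.

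When $i$ is removed, the mass preceding $k$ is $a_j$ if $k=j$, and $a_l-M_j$ if $k=l$. By (10), it lies in $[a_j,T]$ in both cases. Thus $k$ is critical in the sample without $i$, and $\Pi_i\ge2M_k$. It follows that $a_i+\Pi_i\ge a_j+2M_k>T$, which contradicts (10). ∎

Lemma 1 gives $\sum_{i\in\mathcal A}\min\{M_i,T\}\le T$ whatever the cardinality of $\mathcal A$. By exchangeability,
$$\mathbb E\big[\min\{M_N,T\}\,\mathbb 1\{V_N>\hat\lambda\}\big]\le\alpha_0.\tag{11}$$
Writing $M_N=\min\{M_N,T\}+(M_N-T)_+$ proves (6) and the first claim. The modified predictor has risk $\mathbb E[M_N\mathbb 1\{V_N>\hat\lambda,\ W_N\bar L\le T\}]$, which is at most the left side of (11). This proves the second claim. ∎

### B. Proof of Theorem 2

By (3) and the continuity of $r$, the points of positive mass almost surely have distinct values $V_i\in(0,\infty)$. Points of zero mass play no role and are ignored.

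#### 1) Preliminary estimates

Let $\varepsilon_0=\mathbb E[D\min\{D/T,1\}]/\alpha_0$, so that $\varepsilon_0\le4\varepsilon$. Let $M^\circ=M\mathbb 1\{M\le T\}$, and let $A^\circ$ be the process $A$ built from these truncated masses. Since $M\le D$ and $W\le D/\alpha_0$,
$$\frac{\mathbb E[(M^\circ)^2]}{T}+\mathbb E[M\mathbb 1\{M>T\}]\le\alpha_0\varepsilon_0,\tag{12}$$
$$\mathbb E[M\mathbb 1\{M>T/8\}]\le8\alpha_0\varepsilon_0,\qquad\mathbb E[WM^\circ]\le T\varepsilon_0.\tag{13}$$

The function $d^2/(d+T)$ is convex, increasing, and at most $d\min\{d/T,1\}$. As $\mathbb E[D]\ge\alpha_0$, Jensen's inequality gives $\varepsilon_0\ge1/(n+2)$, and hence $1/n\le3\varepsilon_0$.

We also have
$$\Pr[A(\lambda_+)>3T/4]\le16\varepsilon_0,\qquad\Pr\Big[\sum_{i=1}^NM_i<T\Big]\le4\varepsilon_0.\tag{14}$$
For the first bound, $\mathbb E[A^\circ(\lambda_+)]\le T/2$. A union bound and Chebyshev's inequality give $n\Pr[M>T]+16n\,\mathbb E[(M^\circ)^2]/T^2$, and (12) applies. For the second, we may assume $\varepsilon_0\le1/4$. Then $\sum_{i\le N}M_i^\circ$ has mean at least $N(2\alpha_0-\alpha_0\varepsilon_0)\ge3T/2$ and variance at most $T^2\varepsilon_0$, and Chebyshev's inequality applies again.

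Define $g_0=1-r(\hat\lambda)/\alpha_0$.

#### 2) Bounding the fluctuation of the risk

**Lemma 2.** $\mathbb E[\min\{g_0^2,1\}]\le289\,\varepsilon_0$.

*Proof.* Let $Z=\sup_\lambda|A^\circ(\lambda)-\mathbb E A^\circ(\lambda)|$ and $M^*=\max_{i\le n}M_i^\circ$. After symmetrization with random signs, and given the data, the values of $A^\circ$ are partial sums of a martingale in the order of the $V_i$. Symmetrization and Doob's $L^2$ inequality each cost a factor of 4. Hence, by (12),
$$\mathbb E[Z^2]\le16n\,\mathbb E[(M^\circ)^2]\le16T^2\varepsilon_0,\qquad\mathbb E[(M^*)^2]\le T^2\varepsilon_0.$$

Outside an event of probability at most $\varepsilon_0$, all $n$ masses are at most $T$. In that case $\Pi\le2M^*$ and $\sup_\lambda|A(\lambda)-nr(\lambda)|\le Z+n\alpha_0\varepsilon_0$. There are three possibilities.

- If $0<\hat\lambda<\infty$, the jump of $A$ at $\hat\lambda$ is at most $M^*$, so $T-3M^*\le A(\hat\lambda)\le T$.
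- If $\hat\lambda=\infty$, then $\Pi>T$ and $A(\hat\lambda)=0$, so the same inequalities hold.
- If $\hat\lambda=0$, then $A(0)\le T\le nr(0)$.

In each case $|nr(\hat\lambda)-T|\le Z+3M^*+n\alpha_0\varepsilon_0$. Using $T\le2n\alpha_0$ and $1/n\le3\varepsilon_0$, we obtain
$$|g_0|\le2(Z+3M^*)/T+4\varepsilon_0.$$
Since $\min\{4\varepsilon_0,1\}\le2\sqrt{\varepsilon_0}$, the $L^2$ norm of $\min\{|g_0|,1\}$ is at most $(1+14+2)\sqrt{\varepsilon_0}$. ∎

#### 3) Bounding the unused risk

Lemma 2 alone would bound $\mathbb E[g_0]$ only at order $\sqrt{\varepsilon_0}$. To reach order $\varepsilon_0$, we bound an expected overshoot in terms of itself, in the spirit of Lorden's inequality [12].

**Lemma 3.** $\mathbb E[g_0]\le(68+20\rho)\,\varepsilon_0$.

*Proof.* On the $N$ points, define
$$H(t)=\max\{M_k:t-2M_k<a_k\le t+M_k\},\qquad J=\sup_{t\ge T}\mathbb E[H(t)],$$
with $\max\emptyset=0$. Note that $J\le Nr(0)<\infty$.

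*Step 1.* We claim that
$$\sum_{i\in\mathcal A}M_i\ge T-2H(T)-T\,\mathbb 1\Big\{\sum_{i=1}^NM_i<T\Big\}.\tag{15}$$
This is clear if $\mathcal A$ contains all points. Otherwise, let $i$ be the first point outside $\mathcal A$. The mass of $\mathcal A$ is then at least $a_i$, so we may assume $a_i<T$.

We must have $a_i+\Pi_i>T$, since otherwise a threshold just below $V_i$ would be feasible without $i$. Hence $T-a_i<2M_k$ for some $k$ that is critical without $i$.

- If $M_i\ge M_k$, then $T-2M_i<a_i\le T$, so $H(T)\ge M_i\ge M_k$.
- If $M_i<M_k$, restoring $i$ raises the mass preceding $k$ by less than $M_k$. Thus $T-2M_k<a_k\le T+M_k$, and again $H(T)\ge M_k$.

This proves (15).

*Step 2.* Fix $t\ge T$. For $m>0$, let $q_m(v)=\Pr[t-2m<A(v)\le t+m]$. Let $\nu$ be the measure $\mathbb E[M\mathbb 1\{V\in\cdot\}]$, so that $\nu((\lambda,\lambda'])=r(\lambda)-r(\lambda')$. The quantity $a_k$ is the process $A$ of the other $n$ points evaluated at $V_k$. By independence,
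$$N\int q_m\,\mathrm d\nu=\mathbb E\sum_kM_k\mathbb 1\{t-2m<a_k\le t+m\}\le3m+J.\tag{16}$$
To see the inequality, note that the points in the sum are consecutive, and that all but the last have total mass at most $3m$. If the last point $k$ has $a_k+M_k\le t+m$, the whole sum is at most $3m$. Otherwise $M_k\le H(t+m)$.

*Step 3.* Let $m_0=2\rho T\varepsilon_0$. Bounding the maximum in $H(t)$ by $m_0$ plus the sum of the larger masses gives
$$\mathbb E[H(t)]\le m_0+N\,\mathbb E\big[M\,\mathbb 1\{M>m_0\}\,q_M(V)\big].$$
We split the last term into three parts.

- The part with $M>T/8$ is at most $8T\varepsilon_0$ by (13).
- If $M\le T/8$ and $V>\lambda_+$, then $q_M(V)\le\Pr[A(\lambda_+)>3T/4]$. By (14), this part is at most $16\varepsilon_0Nr(\lambda_+)\le8T\varepsilon_0$.
- By Assumption 2, the measure $\mathbb E[M\mathbb 1\{V\in\cdot\}\mid W,L(0)]$ is at most $\rho W\nu$ on $(0,\lambda_+]$. By (16) and (13), the remaining part is at most
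$$\rho\,\mathbb E\big[W\mathbb 1\{m_0<M\le T\}(3M+J)\big]\le\rho T\varepsilon_0\Big(3+\frac{J}{m_0}\Big)=3\rho T\varepsilon_0+\frac J2.$$

Taking the supremum over $t$ gives $J\le(16+5\rho)T\varepsilon_0+J/2$, and so $J\le(32+10\rho)T\varepsilon_0$. Finally, (9), (14) and (15) yield $T\,\mathbb E[g_0]\le2J+4T\varepsilon_0$. ∎

#### 4) Bounding the set size

Let $\eta=\Pr[\hat\lambda>\lambda_+]$. If all masses are at most $T/8$, then $\Pi\le T/4$, and $\hat\lambda>\lambda_+$ forces $A(\lambda_+)>3T/4$. By (13) and (14),
$$\eta\le64\varepsilon_0+16\varepsilon_0\le320\varepsilon.$$
Alternatively, discard the masses above $b$, at a cost of $n\Pr[M>b]$. What remains of $A(\lambda_+)$ is a sum of independent terms in $[0,b]$ with mean at most $T/2$. By the multiplicative Chernoff bound, it exceeds $3T/4$ with probability at most $e^{-T/(20b)}$.

For $\lambda>\lambda_+$ we have $g(\lambda)>0$ and $S(\lambda)\le|\mathcal Y|$. Assumption 3 therefore gives
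$$\Lambda\le\Lambda^*+K_1\mathbb E[g(\hat\lambda)]+K_2\mathbb E[\min\{g(\hat\lambda)^2,1\}]+|\mathcal Y|\eta.$$
With $\delta=1-\alpha_0/\alpha\le1/2$, we have $g(\hat\lambda)=\delta+(1-\delta)g_0$, and hence $\min\{g(\hat\lambda)^2,1\}\le\delta+2\min\{g_0^2,1\}$. Lemmas 2 and 3 now give (8). ∎

### C. Proof of Theorem 3

We add rare distant labels to $P_0$, as in the argument of Bahadur and Savage [8]. Throughout, $r(\lambda)=(2\alpha-\lambda)_+$ is the risk curve of $P_0$, $\hat\lambda$ is the threshold of the rule under study, and $g=1-r(\hat\lambda)/\alpha$. The symbol $\mathbb E_0$ denotes the average over calibration and test data under $P_0$. Since $S(\lambda)\ge\pi\min\{\lambda,2\alpha\}^2$,
$$\Lambda\ge\Lambda^*\big(1+2\,\mathbb E_0[g]+\mathbb E_0[g^2]\big).\tag{17}$$

Given $m\ge\bar W\alpha$, let $q=\sigma^p/(2m^p)$. Define $P_1$ by moving the label, with probability $qw(x)$, to distance $m/w(x)$ from the origin. The input marginals are unchanged, and a moved point has $D=m$. Under $P_1$ we thus have $\mathbb E[D^p]\le\sigma^p/2+qm^p=\sigma^p$, so $P_1\in\mathcal P_{p,\sigma}$.

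#### 1) Arbitrary rules

Reliability under $P_0$ gives $\mathbb E_0[g]\ge0$. If $\hat\lambda>2\alpha$ has probability above $1/4$ under $P_0$, then $\mathbb E_0[g^2]\ge1/4$, and (17) proves the claim. We may therefore assume that this probability is at most $1/4$.

Take $m=32n\alpha$, so that $q\bar W\le nq\le1/64$. Given the inputs, no calibration label is moved with probability $\Psi=\prod_{i\le n}(1-qW_i)\ge1-q\sum_{i\le n}W_i$. With $W$ the test likelihood ratio, reliability under $P_1$ gives
$$\alpha\ge\mathbb E_0\big[\Psi(1-qW)\,r(\hat\lambda)\big]+q\,\mathbb E_0\big[\Psi\,(m-W\hat\lambda)_+\big].$$

Since $r\le2\alpha$ and $\mathbb E[W_i]=1$, the first term is at least
$$\mathbb E_0[r(\hat\lambda)]-2\alpha q(n+\bar W)\ge\mathbb E_0[r(\hat\lambda)]-qm/8.$$
On the event $\hat\lambda\le2\alpha$ we have $m-W\hat\lambda\ge m/2$. The second term is therefore at least $(qm/2)(3/4-nq)\ge qm/4$. It follows that
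$$\mathbb E_0[g]\ge\frac{qm}{8\alpha}=\frac{\varepsilon_p}{16\cdot32^{p-1}}\ge\frac{\varepsilon_p}{512},$$
and (17) completes the proof of the first claim.

#### 2) Clipped W-CRC

The rule selects the smallest $\lambda$ with
$$\sum_{i=1}^n\min\{L_i(\lambda),\bar L\}\le nr_0,\qquad r_0=\alpha_0-\frac{\bar L-\alpha_0}{n}.$$
If $\bar L\le\alpha_0$, it selects $\lambda=0$ and is unreliable under $P_0$. Hence $\bar L>\alpha_0$, and under $P_0$ we have $r(\hat\lambda)=(r_0)_+$.

Let $s=\sigma n^{1/p-1}=\alpha\varepsilon_p^{1/p}\le\alpha$. By (17), it suffices to show that $\alpha-r_0\ge s/128$. This is immediate if $r_0<\alpha/2$. If $\bar L\ge\sigma n^{1/p}$, it follows from $\alpha-r_0\ge(\bar L-\alpha)/n\ge s/2$, because $\sigma\ge2\alpha$.

In the remaining case, take $m=8\sigma n^{1/p}$. Then $m\ge8\max\{\bar L,\alpha\}$ and $s/16\le qm\le\alpha/2$. Under $P_1$, let $k$ be the number of moved calibration labels. The clipped calibration losses sum to at most $nr(\lambda)+k\bar L$. Hence $r(\hat\lambda)\ge r_0-k\bar L/n$, and $\hat\lambda\le2\alpha$ whenever $k\bar L\le nr_0$. By Markov's inequality, the latter event has probability at least $1-q\bar L/r_0\ge1/2$. Reliability under $P_1$ now gives
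$$\alpha\ge(1-q)(r_0-q\bar L)+\frac{q(m-2\alpha)}{2}\ge r_0+\frac{qm}{8}\ge r_0+\frac{s}{128}.$$
This proves the second claim. ∎
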